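\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\tlow}{t_{\rm low}}

\title{A short proof of the complexity bound for variable dimension
sketching in nonlinear least-squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the high probability iteration
bound of Bellavia, Malaspina and Morini for their sketched
Levenberg-Marquardt method. The usual counting lemmas are replaced by one
nonnegative potential, which falls by at least one at a true iteration and
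rises by at most one at any other. The assumptions and the probability
estimate are unchanged. The required number of iterations is more than
halved, and the sketch may fail with any probability below $1/2$ instead of
$1/4$.
\end{abstract}

\section{Introduction}
This paper concerns the iteration complexity of a random subspace method for
the problem
\begin{equation}\label{problem}
\min_{x\in\R^n} f(x)=\tfrac12\|F(x)\|^2,
\end{equation}
where $F\colon\R^n\to\R^m$ has a continuous Jacobian $J$ and $\|\cdot\|$ is
the 2-norm. Bellavia, Malaspina and Morini \cite{BMM} compute an inexact
Levenberg-Marquardt step in a random subspace of variable dimension and test
it by the Armijo condition. Their main result \cite[Theorem 3.10]{BMM} says
that a gradient of norm at most $\tau$ is found in $\mathcal{O}(\tau^{-2})$
iterations, except with exponentially small probability. They obtain it from
a general theorem of Cartis, Fowkes and Shao \cite[Theorem 2.1]{CFS}.

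The difficulty in such results is to bound the number of \emph{true}
iterations, those with an accurate model, that can occur before convergence.
A true iteration may be rejected because the steplength is too large, or gain
little because it is too small. A false one may be accepted and enlarge the
steplength while gaining almost nothing; this does not happen in direct
search, for which Gratton, Royer, Vicente and Zhang \cite{GRVZ} introduced
the scheme of a pathwise count followed by a Chernoff bound. Since Cartis and
Scheinberg \cite{CS}, the standard remedy has been to sort the iterations into
true or false, successful or unsuccessful, large or small, and to relate the
sizes of these classes. The simplest version we know for step search is due
to Jin, Scheinberg and Xie \cite[\S 3]{JSX}. It uses one lemma for large
steps, one for small steps, and a third combining them, before the decrease
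in $f$ is brought in. The split into two regimes is kept in \cite{SX} and in
\cite[\S 4.3]{Xie}, where the count is obtained by adding one-step bounds.

Our proof counts no such classes. We add to the scaled optimality gap the
number of steplength updates that separate the current steplength from a
fixed interval. The sum $\Phi_k\ge0$ satisfies
\[
\Phi_{k+1}\le\Phi_k+1-2T_k
\]
until convergence, where $T_k$ is the indicator of a true iteration. Summing
over $k$ gives the entire count.

The shape of $\Phi_k$ has a precedent. Akimoto, Auger and Glasmachers
\cite[\S 4.1]{AAG} penalize both small and large step sizes logarithmically
to bound the expected drift of an evolution strategy. Our contribution is to
observe that a rounded penalty of this kind obeys the inequality above along
every path, and so replaces the counting lemmas with no loss in the
constants. The threshold $1/2$ that results improves on \cite{BMM,CFS}, but
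it is already known for the methods in \cite{CS,JSX}. The remaining
ingredients are standard, and we prove them too.

Section \ref{sec2} recalls the algorithm and Section \ref{sec3} proves the
theorem. Section \ref{sec4}, which the proof does not use, discusses the
constants. The appendix settles a detail about the linear solver.

\section{The step search algorithm with sketched models}\label{sec2}
Write $J_k=J(x_k)$ and $g_k=\nabla f(x_k)=J_k^TF(x_k)$. For a sketching
matrix $M_k\in\R^{\ell_k\times n}$ and $\mu_k>0$, the minimizer of the
reduced Levenberg-Marquardt model solves $A_k\widehat s=b_k$, where
\[
A_k=M_kJ_k^TJ_kM_k^T+\mu_kI,\qquad b_k=-M_kg_k .
\]
The reduced step $\widehat s_k$ is required to satisfy
\begin{equation}\label{inexact}
\|b_k-A_k\widehat s_k\|\le\eta_k\|b_k\| .
\end{equation}
It is either the exact solution, or an iterate of LSQR \cite{LSQR} or LSMR
\cite{LSMR} started from zero. The $j$-th iterate of either solver lies in
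$K_j={\rm span}\{b_k,A_kb_k,\dots,A_k^{j-1}b_k\}$. LSQR makes the residual
$b_k-A_k\widehat s$ orthogonal to $K_j$, while LSMR minimizes its norm over
$K_j$. We allow both, because \cite{BMM} names LSMR but argues with the
property that defines LSQR.

\begin{center}
\fbox{\parbox{0.94\textwidth}{
\textbf{Algorithm 2.1. The method of \cite{BMM}: $k$-th iteration}

\smallskip
The data $c,\gamma\in(0,1)$, $\eta_{\max}\in[0,1)$,
$0<\mu_{\min}\le\mu_{\max}$, $0<t_0\le t_{\max}$ and $x_0\in\R^n$ are fixed.
\begin{description}
\item[Step 1.] Select $\ell_k$, $\eta_k\in[0,\eta_{\max}]$ and
$\mu_k\in[\mu_{\min},\mu_{\max}]$. Sample $M_k\in\R^{\ell_k\times n}$, find
$\widehat s_k$ as above and put $s_k=M_k^T\widehat s_k$.
\item[Step 2.] The iteration is \emph{successful} if
\begin{equation}\label{armijo}
f(x_k+t_ks_k)<f(x_k)+c\,t_k\,g_k^Ts_k .
\end{equation}
In that case $x_{k+1}=x_k+t_ks_k$ and $t_{k+1}=\min\{t_{\max},t_k/\gamma\}$.

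Otherwise $x_{k+1}=x_k$ and $t_{k+1}=\gamma t_k$.
\end{description}}}
\end{center}

We leave the rule for $\ell_k$ open, so both rules proposed in \cite{BMM} are
covered. Apart from \eqref{inexact}, we need one property of the step.

\begin{lemma}\label{descent}
At every iteration, $-g_k^Ts_k\ge\|J_ks_k\|^2+\mu_k\|\widehat s_k\|^2$. In
particular, $f(x_{k+1})\le f(x_k)$.
\end{lemma}
\begin{proof}
The first claim reads $b_k^T\widehat s_k\ge\widehat s_k^TA_k\widehat s_k$.
For the exact solution and for LSQR it is an equality, since the residual is
orthogonal to $\widehat s_k$. For LSMR see Appendix \ref{app}. The second
claim follows from $g_k^Ts_k\le0$ and Step 2.
\end{proof}

\section{Theoretical analysis}\label{sec3}
We use the same symbols for random variables and their realizations. Given
$\tau>0$, our aim is to bound
\[
N_\tau=\inf\{k:\|g_k\|\le\tau\}.
\]
The following definition and assumptions are those of \cite[\S 3]{BMM}.

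\begin{assumption}\label{A1}
On $\R^n$, $f\ge f_*$ and $\nabla f$ is Lipschitz continuous with constant
$L>0$.
\end{assumption}

\begin{definition}
Fix $\varepsilon\in(0,1)$ and $M_{\max}>0$. We call iteration $k$ true, and
set $T_k=1$, when
\[
\|M_kg_k\|^2\ge(1-\varepsilon)\|g_k\|^2\quad\mbox{and}\quad
\|M_k\|\le M_{\max}.
\]
Otherwise $T_k=0$. We write $S_N=T_0+\dots+T_{N-1}$.
\end{definition}

\begin{assumption}\label{A2}
For some constant $\sigma_\dagger>0$,
$\|M_kJ_k^TJ_kM_k^T\|\le\sigma_\dagger$ whenever $T_k=1$.
\end{assumption}

\begin{assumption}\label{A3}
For some $\delta_M\in(0,1)$ and all $k$, we have
$\P(T_k=1\mid x_k,\ell_k)\ge1-\delta_M$, and $T_k$ and $(T_0,\dots,T_{k-1})$
are conditionally independent given $(x_k,\ell_k)$.
\end{assumption}

As in \cite{BMM}, let
\begin{equation}\label{constants}
\tlow=\frac{2(1-c)\mu_{\min}}{LM_{\max}^2},\qquad
h(\tau,t)=c\,t\,\frac{\mu_{\min}(1-\eta_{\max})^2(1-\varepsilon)}
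{(\sigma_\dagger+\mu_{\max})^2}\,\tau^2 .
\end{equation}
We begin with the usual Armijo estimates; compare
\cite[Lemmas 3.3 and 3.5]{BMM}.

\begin{lemma}\label{true}
Let Assumptions \ref{A1} and \ref{A2} hold, and let iteration $k<N_\tau$ be
true.
\begin{description}
\item[\rm(i)] If it is successful, then $f(x_k)-f(x_{k+1})\ge h(\tau,t_k)$.
\item[\rm(ii)] If $t_k\le\tlow$, then it is successful.
\end{description}
\end{lemma}
\begin{proof}
By Assumption \ref{A2}, \eqref{inexact} and $\|g_k\|>\tau$,
\[
(\sigma_\dagger+\mu_{\max})\|\widehat s_k\|\ge\|A_k\widehat s_k\|
\ge(1-\eta_{\max})\|b_k\|>(1-\eta_{\max})\sqrt{1-\varepsilon}\;\tau .
\]
So $\widehat s_k\ne0$, and Lemma \ref{descent} gives
$F(x_k)^TJ_ks_k=g_k^Ts_k<0$. Hence $J_ks_k\neq0$, and the same lemma gives
$-g_k^Ts_k>\mu_{\min}\|\widehat s_k\|^2$. Inserting this and the displayed
bound in \eqref{armijo} proves (i). If $t_k\le\tlow$, the Lipschitz
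continuity of $\nabla f$ yields
\[
f(x_k+t_ks_k)-f(x_k)-t_kg_k^Ts_k
\le\tfrac L2t_k^2M_{\max}^2\|\widehat s_k\|^2
\le(1-c)t_k\mu_{\min}\|\widehat s_k\|^2<-(1-c)t_kg_k^Ts_k ,
\]
which is \eqref{armijo}.
\end{proof}

Probability enters only through the classical Chernoff bound, used in the
same way in \cite{GRVZ,CFS,BMM}.

\begin{lemma}\label{chernoff}
Let Assumption \ref{A3} hold and put $p=1-\delta_M$. For $\delta_1\in(0,1)$
and $N\in\mathbb N$,
\[
\P\big(S_N\le(1-\delta_1)pN\big)\le e^{-\delta_1^2pN/2}.
\]
\end{lemma}
\begin{proof}
By assumption, $\P(T_k=1\mid x_k,\ell_k,T_0,\dots,T_{k-1})\ge p$. Averaging
over $(x_k,\ell_k)$ and using $1-e^{-\delta_1}\ge\delta_1-\delta_1^2/2$, we
get
\[
\E[e^{-\delta_1T_k}\mid T_0,\dots,T_{k-1}]\le1-p(1-e^{-\delta_1})
\le e^{-p(\delta_1-\delta_1^2/2)}.
\]
Thus $\E[e^{-\delta_1S_N}]\le e^{-pN(\delta_1-\delta_1^2/2)}$. By Markov's
inequality, the probability in question is at most
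$e^{\delta_1(1-\delta_1)pN}\,\E[e^{-\delta_1S_N}]\le e^{-\delta_1^2pN/2}$.
\end{proof}

We come to the complexity bound.

\begin{theorem}\label{main}
Let Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold. Let $\psi\ge0$ be an
integer with $t_0\gamma^{\psi}\le\tlow$, and let $\delta_1\in(0,1)$ satisfy
$(1-\delta_M)(1-\delta_1)>\frac12$. If the integer $N$ satisfies
\begin{equation}\label{N}
N\ge\Big[(1-\delta_M)(1-\delta_1)-\frac12\Big]^{-1}
\Big[\frac{f(x_0)-f_*}{h(\tau,t_0\gamma^{1+\psi})}+\frac{\psi}{2}\Big],
\end{equation}
then
\[
\P(N\ge N_\tau)\ge1-e^{-\frac{\delta_1^2}{2}(1-\delta_M)N}.
\]
\end{theorem}
\begin{proof}
Put $\bar t=t_0\gamma^\psi$, so that $\bar t\le\min\{\tlow,t_{\max}\}$, and
define
\[
z_k=\big\lceil\log_{1/\gamma}(t_k/\bar t\,)\big\rceil,\qquad
\Phi_k=2\,\frac{f(x_k)-f_*}{h(\tau,\gamma\bar t\,)}+|z_k|\ \ge0 .
\]
We claim that
\begin{equation}\label{key}
\Phi_{k+1}\le\Phi_k+1-2T_k\qquad\mbox{for all }k<N_\tau .
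\end{equation}
The first term of $\Phi_k$ never increases, and $|z_{k+1}-z_k|\le1$ because
$\gamma t_k\le t_{k+1}\le t_k/\gamma$. This proves \eqref{key} when $T_k=0$.
When $T_k=1$ there are three possibilities.
\begin{itemize}
\item The iteration is unsuccessful. Then $t_k>\bar t$ by Lemma
\ref{true}(ii), so $z_k\ge1$ and $z_{k+1}=z_k-1$. The second term falls by
one.
\item It is successful and $t_k\le\gamma\bar t$. Then $z_k\le-1$, and
$z_{k+1}=z_k+1$ because $t_k/\gamma\le t_{\max}$. The second term falls by
one.
\item It is successful and $t_k>\gamma\bar t$. The first term falls by at
least two, by Lemma \ref{true}(i), and the second rises by at most one.
\end{itemize}
This proves \eqref{key}. If $N<N_\tau$, summation gives
$0\le\Phi_N\le\Phi_0+N-2S_N$. Since $z_0=\psi$, the last bracket in
\eqref{N} equals $\Phi_0/2$, and therefore
\[
S_N\le\frac N2+\frac{\Phi_0}2\le(1-\delta_M)(1-\delta_1)N .
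\]
By Lemma \ref{chernoff}, this event has probability at most
$e^{-\delta_1^2(1-\delta_M)N/2}$.
\end{proof}

Theorem 3.10 of \cite{BMM} is the same statement with $\delta_M<\frac14$,
with $\frac34$ in place of $\frac12$ in the condition on $\delta_1$ and in
the first bracket of \eqref{N}, and with $\psi=\psi_t$, a positive integer
such that $t_0\gamma^{\psi_t}\le\tlow$. These hypotheses imply ours, so that
theorem follows. Its threshold for $N$ is more than twice ours, because
$a-\frac12>2(a-\frac34)$ for $a<1$.

\section{The constants in the bound}\label{sec4}
One example explains both the condition on $\psi$ and the constant $\frac12$.
Let $F(x)=e_1^Tx$, $x_0=e_1$, $\mu_k=1$ and $\eta_k=0$. Independently at each
iteration, let $M_k$ be zero with probability $\delta_M$, and consist of the
first $\ell_k$ rows of the identity otherwise. The assumptions hold with
$f_*=0$ and $L=M_{\max}=\sigma_\dagger=1$. If $M_k=0$ the iteration is
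unsuccessful, and otherwise $s_k=-\frac12F(x_k)e_1$.

\subsection{The exponent $\psi$}
The least positive integer with $t_0\gamma^{\psi_t}\le\tlow$ is
$\psi_t=\max\{1,\lceil\log_\gamma(\tlow/t_0)\rceil\}$. The formula in
\cite[Lemma 3.9]{BMM} has $\min$ in place of $\max$. This is a misprint: that
lemma asserts $t_0\gamma^{\psi_t}\le\min\{\tlow,\gamma t_0\}$, and its source
\cite[Lemma 2.1]{CFS} gives the maximum. The literal formula would make the
theorem false. In the example, every iteration with $t_k\ge4$ is
unsuccessful, so $N_{1/2}>\log_{1/\gamma}(t_0/4)$ surely. With $\psi_t=1$,
however, the threshold for $N$ would stay bounded as $t_0=t_{\max}\to\infty$.

\subsection{The threshold $1/2$}
In the example take $t_{\max}=1$ and $\delta_M>\frac12$. Then
$F(x_{k+1})\ge(1-t_k/2)F(x_k)>0$, and $T_k=0$ exactly when $M_k=0$. Hence
$t_k\le t_0\gamma^{k-2S_k}$, and $\sum_kt_k<\infty$ almost surely by the law
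of large numbers. It follows that
\[
\inf_k\|g_k\|\ge\prod_{k\ge0}(1-t_k/2)>0\quad\mbox{almost surely},
\]
so $\P(N_\tau=\infty)>0$ for small $\tau$. Thus no smaller threshold can
replace $\frac12$ in Theorem \ref{main}. See Huang and Zhang \cite{HZ} for
this kind of non-convergence in direct search.

\subsection{Other enlargement factors}
The framework of \cite{CFS} enlarges the steplength by $\gamma^{-q}$, for an
integer $q\ge1$. It assumes the monotonicity of $f(x_k)$ and the conclusions
of Lemma \ref{true}, with $h$ positive and nondecreasing. In that setting take
\[
\Phi_k=(q+1)\frac{f(x_k)-f_*}{h(\tau,\gamma^q\bar t\,)}+|z_k| .
\]
Now $|z_{k+1}-z_k|\le q$. In the three cases above, with $\gamma^q\bar t$ in
place of $\gamma\bar t$, the potential falls by at least $1$, $q$ and
$(q+1)-q$. So $\Phi_{k+1}\le\Phi_k+q-(q+1)T_k$ for $k<N_\tau$, and the
conclusion of Theorem \ref{main} holds whenever
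\[
\Big[(1-\delta_M)(1-\delta_1)-\frac q{q+1}\Big]N\ge
\frac{f(x_0)-f_*}{h(\tau,t_0\gamma^{q+\psi})}+\frac{\psi}{q+1}.
\]
This proves \cite[Theorem 2.1]{CFS} as well, with its constant $1-q/(q+1)^2$
lowered to $q/(q+1)$.

\appendix
\section{Appendix}
\subsection{Proof from Section \ref{sec2}}\label{app}
LSMR is MINRES applied to $A_k\widehat s=b_k$, and the inequality we need is
known for MINRES; see Liu and Roosta \cite{LR}. We derive it from the residual
smoothing relation between the two solvers; see Zhou and Walker \cite{ZW}.

\begin{proof}[Proof of Lemma \ref{descent} for LSMR]
Drop the index $k$, and let $\widehat s$ minimize $\|b-Au\|$ over $u\in K_j$.
Let $u_0=0,u_1,\dots,u_j$ be the LSQR iterates and $r_i=b-Au_i$. If some $r_i$
vanishes, then $\widehat s$ is the exact solution and we are done. Otherwise
the $r_i$ are nonzero and mutually orthogonal, since $r_i\in K_{i+1}$ and
$r_i\perp K_i$. The vectors $Au_i=r_0-r_i$, $1\le i\le j$, are then
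independent, so $u_1,\dots,u_j$ is a basis of $K_j$. Hence $K_j$ consists of
the vectors $u=\sum_{i=0}^jw_iu_i$ with $\sum_iw_i=1$, and for these
\[
\|b-Au\|^2=\sum_{i=0}^jw_i^2\|r_i\|^2 .
\]
The minimizing weights are proportional to $\|r_i\|^{-2}$, so $\widehat s$ is
a convex combination of the $u_i$. The convex function $u^TAu-b^Tu$ vanishes
at every $u_i$, and is therefore nonpositive at $\widehat s$.
\end{proof}

\end{document}
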